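\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ddt}{\frac{\rm d}{{\rm d}t}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\title{The Cubic Price of Metric Distortion \\ in Learning Through Riemannian Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax excess risk of learning problems whose gradient flow, possibly preconditioned, is contracting in a Riemannian metric. For $n$ examples, an $L$-Lipschitz loss, comparators within distance $D$, contraction rate $\lambda\ge0$ and metric distortion $\chi$, it equals
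\[
\min\left\{LD,\ \frac{\chi^{3/2}LD}{\sqrt n},\ \frac{L^2}{\lambda n}\right\}
\]
up to absolute constants. Gradient flow with a suitable stopping time attains this rate, and the lower bound holds for every learner. Thus semi-contraction costs $\Theta(\chi^3)$ times as many examples as convexity. For this class, the factor $\chi$ in the generalization bound of Kozachkov, Wensing and Slotine for contracting flows can be deleted at convergence, while the same factor in their bound for semi-contracting flows is optimal. As in their work, the metric may depend on the training set. The lower bound extends to plain gradient flow on a non-convex contraction region.
\end{abstract}

\section{Introduction}
Most dimension-free guarantees for gradient methods rest on convexity. Contraction analysis \citep{LS98} offers a substitute: one asks only that trajectories of the optimizer never move apart in \emph{some} Riemannian metric. Kozachkov, Wensing and Slotine \citep{KWS22} showed that this suffices for generalization. For gradient flow on an $L$-Lipschitz loss, run for time $t$ from a fixed initial point, their bounds read
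\begin{equation}\label{eq:source}
\frac{2\chi L^2}{\lambda n}\quad\text{(contraction with rate $\lambda>0$)},\qquad
\frac{2\chi L^2t}{n}\quad\text{(semi-contraction)}.
\end{equation}
These differ from the convex bounds only by the distortion $\chi$ of the metric. They do not yet say how well the flow learns, since an optimizer that barely moves also generalizes, and the trade-off with the training loss was left open in \citep{KWS22}.

In this work we carry out that trade-off and prove that no algorithm improves on it. Semi-contraction alone forces the training loss down at rate $\chi^2/t$. Together with \eqref{eq:source}, this gives a sample complexity cubic in $\chi$. Our main result is an example for which cubically many samples are necessary, even for a learner that knows the loss and has unlimited computation.

\subsection{Related Work}
Algorithmic stability was linked to generalization in \citep{BE02} and applied to gradient methods in \citep{HRS16}. Non-convex losses satisfying growth conditions were treated in \citep{CP18}. For convex and strongly convex losses the minimax rates $LD/\sqrt n$ and $L^2/(\lambda n)$ are classical \citep{NY83,ABRW12}. Chen, Jin and Yu \citep{CJY18} used statistical lower bounds to show that stability and convergence cannot both be too good, and we use their reasoning in Remark~\ref{rem:sharp}.

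Wensing and Slotine \citep{WS20} proved asymptotic convergence of semi-contracting gradient systems, without a rate. More recently, Pehle and Slotine \citep{PS26} applied the stability analysis of \citep{KWS22} to natural gradient flows in modular systems, and Vary et al.\ \citep{VFKR26} used contraction in a family of constant metrics to study preconditioned SGD. We know of no earlier lower bound for semi-contracting learning problems that grows with $\chi$.

\subsection{Algorithmic Stability Background}
A learner $\mathcal A$ receives a training set $S=(z_1,\dots,z_n)$ drawn i.i.d.\ from a distribution $\mathcal D$ and returns a parameter $\theta$. The population and empirical risks are
\[
R[\theta]=\E_{z\sim\mathcal D}\,\ell(\theta,z),\qquad R_S[\theta]=\frac1n\sum_{i=1}^n\ell(\theta,z_i).
\]

\begin{definition}[Uniform Algorithmic Stability]
A deterministic learner is $\epsilon$-uniformly stable if $|\ell(\mathcal A(S),z)-\ell(\mathcal A(S'),z)|\le\epsilon$ for every $z$ whenever $S$ and $S'$ differ in one example.
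\end{definition}

\begin{theorem}[{\citep[Theorem 2.2]{HRS16}}]\label{thm:hrs}
An $\epsilon$-uniformly stable learner satisfies $|\E_S(R[\mathcal A(S)]-R_S[\mathcal A(S)])|\le\epsilon$.
\end{theorem}

\subsection{Nonlinear Contraction Theory Background}
A \emph{problem} consists of a closed set $\Omega\subseteq\R^m$, an initial point $\theta_0\in\Omega$, a loss $\ell(\theta,z)$ and a symmetric preconditioner $P(\theta)$. Both $\ell$ and $P$ are smooth in $\theta$ near $\Omega$, and $P$ is uniformly positive definite on $\Omega$. A \emph{weighted training set} is a finitely supported probability measure $\mu$ on examples. Its risk is $R_\mu=\E_{z\sim\mu}\ell(\cdot,z)$, and its gradient flow is
\begin{equation}\label{eq:flow}
\dot\theta=-P(\theta)^{-1}\nabla R_\mu[\theta].
\end{equation}
This covers the plain ($P=I$), preconditioned and natural gradient flows considered in \citep{KWS22}. We write $\Phi^\mu_t$ for the flow map, $J$ for the Jacobian of \eqref{eq:flow}, $|\cdot|$ for the Euclidean norm, and $|\zeta|_P^2=\zeta^TP\zeta$. The distance $d_P$ is the infimum of the $P$-lengths of piecewise smooth paths in $\Omega$. If $P=I$ and $\Omega$ is convex, it is the Euclidean distance.

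\begin{definition}[Contracting Problem]\label{def:class}
A problem belongs to $\cC(L,\chi,\lambda)$ if $\nabla\ell^TP^{-1}\nabla\ell\le L^2$ on $\Omega$ for every example and if, for every $\mu$, the set $\Omega$ is forward invariant and there is a smooth metric $M=M_\mu(\theta,t)$ such that
\[
P\preceq M\preceq\chi^2P,\qquad \dot M+MJ+J^TM\preceq-2\lambda M\qquad\text{on }\Omega .
\]
The case $\lambda=0$ is semi-contraction.
\end{definition}

The arguments for flows in \citep{KWS22} permit $M$ to depend on the data, and such metrics appear in Section 3.2 of that paper. Integrating the differential inequality along a trajectory gives
\begin{equation}\label{eq:overshoot}
|\partial\Phi^\mu_t(\theta)\,\zeta|_P\le\chi e^{-\lambda t}|\zeta|_P\qquad(\theta\in\Omega,\ t\ge0).
\end{equation}

\subsubsection{Robustness of Semi-Contracting Flows}
We need the second bound of \eqref{eq:source} with lengths measured in $P$.

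\begin{theorem}[{\citep[Section 4.2]{KWS22}}]\label{thm:kws}
In $\cC(L,\chi,0)$, the learner $S\mapsto\Phi^S_t(\theta_0)$ is uniformly stable with $\epsilon\le2\chi L^2t/n$.
\end{theorem}

\begin{proof}
The path $s\mapsto\Phi^S_{t-s}(\Phi^{S'}_s(\theta_0))$, $0\le s\le t$, joins the two outputs inside $\Omega$. Its velocity is $\partial\Phi^S_{t-s}$ applied to the difference of the two vector fields, and that difference has $P$-norm at most $2L/n$. By \eqref{eq:overshoot} the path has length at most $2\chi Lt/n$.
\end{proof}

\section{Main Results}

\subsection{Semi-Contracting Gradient Flows Minimize the Training Loss}
We begin with the two upper bounds that complement \eqref{eq:source}.

\begin{theorem}[Semi-Contraction Implies a Convergence Rate]\label{thm:opt}
In $\cC(L,\chi,0)$, for every $\mu$, every $u\in\Omega$ and every $T>0$,
\[
R_\mu[\Phi^\mu_T(\theta_0)]-R_\mu[u]\le\frac{\chi^2d_P(\theta_0,u)^2}{4T}.
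\]
\end{theorem}

\begin{proof}
Let $c:[0,T]\to\Omega$ be a path of length $D$ from $u$ to $\theta_0$, traversed at speed $D/T$. Put $\vartheta(t)=\Phi^\mu_t(c(t))$ and let $G(t)$ be the $P$-norm of $P^{-1}\nabla R_\mu$ at $\vartheta(t)$. By the chain rule and \eqref{eq:overshoot}, for almost every $t$,
\[
\ddt R_\mu[\vartheta(t)]\le-G(t)^2+G(t)\frac{\chi D}{T}\le\frac{\chi^2D^2}{4T^2}.
\]
Integrate from $\vartheta(0)=u$ to $\vartheta(T)=\Phi^\mu_T(\theta_0)$, and take the infimum over paths.
\end{proof}

\begin{remark}[Origin of the Argument]
Moving the base point along a path while time advances is the device that turns gradient estimates for diffusion semigroups into Harnack inequalities \citep{Wang97,BGL01}. Here it takes the place of convexity.
\end{remark}

\subsection{The Distortion Disappears at Convergence}

\begin{theorem}[Distortion-Free Stability]\label{thm:eq}
In $\cC(L,\chi,\lambda)$ with $\lambda>0$, the learner $S\mapsto\lim_{t\to\infty}\Phi^S_t(\theta_0)$ is uniformly stable with $\epsilon\le2L^2/(\lambda n)$.
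\end{theorem}

\begin{proof}
Let $R_r=(1-r)R_S+rR_{S'}$ for $r\in[0,1]$. The velocity of a trajectory solves the variational equation, so \eqref{eq:overshoot} gives $|\dot\theta|_P\le\chi Le^{-\lambda t}$. The trajectory of $R_r$ from $\theta_0$ therefore converges, uniformly in $r$, to a critical point $\theta_r\in\Omega$. In particular $\theta_r$ is continuous in $r$.

At $\theta_r$ the Jacobian is $J=-P^{-1}\nabla^2R_r$, which is self-adjoint for $P(\theta_r)$. By \eqref{eq:overshoot} its eigenvalues are at most $-\lambda$, so $J^{-1}$ has $P$-norm at most $1/\lambda$. The implicit function theorem gives the usual influence formula $\frac{\rm d}{{\rm d}r}\theta_r=J^{-1}P^{-1}\nabla(R_{S'}-R_S)$. Hence the path $r\mapsto\theta_r$ has length at most $2L/(\lambda n)$.
\end{proof}

\subsection{No Learner Improves on Gradient Flow}
Define the minimax excess risk
\[
\mathcal E=\sup_{\text{problem}\,\in\,\cC(L,\chi,\lambda)}\ \inf_{\mathcal A}\ \sup_{\mathcal D}\ \Big(\E\,R[\mathcal A(S)]-\inf_{d_P(\theta_0,u)\le D}R[u]\Big).
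\]
The dimension is unrestricted. The learner knows the problem, may be randomized, and may return any point of $\Omega$. We call a problem \emph{hard at radius $D$} if every learner with $n$ examples has expected excess risk at least $1/512$ on some distribution. The core of the paper is the following example, which is constructed in Sections~\ref{sec:main} and~\ref{sec:plain}.

\begin{theorem}[A Hard Contracting Problem]\label{thm:hard}
There are absolute constants $C_0\ge1$ and $c_0>0$ such that, whenever $200\le K\le n^{1/3}$, some problem in $\cC(C_0,C_0K,c_0/n)$ is hard at radius $\sqrt{2n/K^3}$. Its metrics are independent of time, and one can take $P=I$.
\end{theorem}

\begin{theorem}[Minimax Rate Under Contraction]\label{thm:minimax}
There is an absolute constant $c>0$ such that, for all $n\ge1$, $L,D>0$, $\chi\ge1$ and $\lambda\ge0$,
\[
c\Delta\le\mathcal E\le2\Delta,\qquad
\Delta=\min\left\{LD,\ \frac{\chi^{3/2}LD}{\sqrt n},\ \frac{L^2}{\lambda n}\right\}.
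\]
The same holds if only problems with $P=I$ are allowed.
\end{theorem}

\begin{proof}
Returning $\theta_0$ gives excess risk at most $LD$. By Theorems~\ref{thm:hrs}--\ref{thm:opt}, stopping the flow at time $T$ gives at most
\[
\frac{\chi^2D^2}{4T}+\frac{2\chi L^2T}{n},
\]
which equals $\sqrt2\,\chi^{3/2}LD/\sqrt n$ at $T=(D/L)\sqrt{\chi n/8}$. If $\lambda>0$, running to convergence gives at most $2L^2/(\lambda n)$, by Theorems~\ref{thm:hrs}, \ref{thm:opt} and~\ref{thm:eq}.

For the lower bound, suppose that a problem in $\cC(L_0,\chi,\lambda_0)$ is hard at radius $D_0$. Multiply its preconditioner and metrics by $b^2$ and its loss by $bL/L_0$. (If $P=I$, rescale the coordinates to keep it so.) The gradient bound becomes $L$, the radius $bD_0$, and the rate $\lambda_0L/(bL_0)$. Choosing $b=\min\{D/D_0,\ \lambda_0L/(\lambda L_0)\}$ gives
\begin{equation}\label{eq:scale}
\mathcal E\ge\frac1{512L_0}\min\left\{\frac{LD}{D_0},\ \frac{\lambda_0L^2}{\lambda L_0}\right\}.
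\end{equation}
Put $K=\min\{\chi/C_0,n^{1/3}\}$. If $K\ge200$, apply \eqref{eq:scale} to the problem of Theorem~\ref{thm:hard}. Otherwise $\min\{\chi^{3/2},\sqrt n\}$ is bounded by an absolute constant, and we apply \eqref{eq:scale} to the convex problem of Section~\ref{sec:core}.
\end{proof}

\begin{remark}[Both Factors Are Sharp]\label{rem:sharp}
Suppose that throughout $\cC(L,\chi,0)$ the expected generalization error at time $T$ is at most $a(\chi)L^2T/n$, and the optimization error is at most $b(\chi)D^2/T$. Optimizing $T$ and comparing with Theorem~\ref{thm:minimax} gives $a(\chi)b(\chi)\ge c^2\chi^3/4$. So neither the $\chi$ in Theorem~\ref{thm:kws} nor the $\chi^2$ in Theorem~\ref{thm:opt} can be lowered by more than a constant factor. This applies to any way of bounding the generalization error, whether or not it uses stability.
\end{remark}

\section{Examples}
Throughout, $d=2n$ and $\kappa=1/512$. The examples are the signed basis vectors $\pm e_1,\dots,\pm e_d$ of $\R^d$. We write $p$ for the mean of $\mu$, so that $\|p\|_1\le1$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

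\subsection{Estimating Hidden Signs}\label{sec:core}
All our examples are hard for the same standard reason, a form of Assouad's argument \citep{Tsy09}.

\begin{lemma}\label{lem:stat}
Suppose that $\ell(\theta,z)=\frac1{2d}|w(\theta)|^2-z\cdot w(\theta)+h(\theta,z)$ with $w(\theta)\in\R^d$ and $h\ge0$. Suppose that for each $\sigma\in\{\pm1\}^d$ there is a point $u_\sigma$ within distance $D$ of $\theta_0$ with $w(u_\sigma)=\sigma/8$ and $h(u_\sigma,\cdot)\le\kappa$. Then the problem is hard at radius $D$.
\end{lemma}

\begin{proof}
Let $\mathcal D_\sigma$ choose $i$ uniformly and return $\pm e_i$, with a sign of mean $\sigma_i/8$. Then
\[
R[\theta]-R[u_\sigma]\ge\frac1{2d}|w(\theta)-\sigma/8|^2-\kappa .
\]
Draw $\sigma$ uniformly. A given index $i$ is absent from $S$ with probability at least $1-n/d=1/2$. On that event $\sigma_i$ is uniform and independent of the output, so $(w_i-\sigma_i/8)^2$ has conditional mean at least $1/64$. The average excess risk is at least $1/256-\kappa=\kappa$.
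\end{proof}

Taking $\theta=w$, $\theta_0=0$, $h=0$, $P=I$ and $\Omega=\{|w|\le d\}$ gives a convex problem in $\cC(2,1,1/d)$ that is hard at radius $\sqrt d$. To do better we must bring all the $u_\sigma$ closer to $\theta_0$.

For this we pack the sign vectors into a ball, in the spirit of \citep{Fel16}. By comparing volumes, the unit ball of $\R^d$ contains $2^d$ points $y_\sigma$ at mutual distance at least $1/2$. Fix a smooth $\varphi_0:\R\to[0,1]$ with $\varphi_0(0)=1$ that vanishes on $[1/25,\infty)$, and put
\[
\phi(y)=\sum_\sigma\varphi_0(|y-y_\sigma|^2)\,\sigma .
\]
The summands have disjoint supports. Hence $\phi(y_\sigma)=\sigma$, $\|\phi\|_\infty\le1$, and $\phi=0$ for $|y|\ge3/2$. The gradient and Hessian of each coordinate $\phi_i$ have norm at most $C$.

\subsection{A Linear Price with a Single Metric}\label{sec:single}
Our first example gives the preconditioner a temporary shortcut along the graph of $\phi$.

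\begin{theorem}\label{thm:single}
For $1\le K\le\sqrt d$, some problem in $\cC(C,CK,c/n)$ is hard at radius $\sqrt d/K$ and has one time-independent metric that serves all training sets.
\end{theorem}

\begin{proof}
Let $\theta=(w,y,s)\in\R^d\times\R^d\times\R$, and take the loss of Lemma~\ref{lem:stat} with $h=\frac\kappa2(|y|^2+s^2)$. Let $B(y)$ be the Jacobian of $y\mapsto(\phi(y)/8,y,1)$, and put
\[
P^{-1}=\diag\Big(I,\frac Id,\frac{K^2}d\Big)+\frac{K^2}ds^4BB^T .
\]
The vector field is the sum of the affine field $(p-w/d,\ -\kappa y/d,\ -\kappa K^2s/d)$ and
\[
f_1=-\frac{K^2}ds^4B\Big(\tfrac18\partial\phi^T(w/d-p)+\kappa y\Big).
\]
Write $X=1+\|w\|_1/d$ and let $\Omega=\{|y|\le2,\ |s|\le1,\ Xe^{A's^2}\le3e^{A'}\}$. The first two constraints are preserved, since $\phi$ vanishes near $|y|=2$. Where the third is active we have $X\ge3$, so the affine field decreases $X$, while $f_1$ increases $\log X$ at rate at most $CK^2s^4/d$, with $C$ independent of $A'$. As $\ddt s^2=-2\kappa K^2s^2/d$, a large absolute constant $A'$ makes $\Omega$ invariant.

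On $\Omega$ we have $\|w/d-p\|_1\le C$, which gives the gradient bound. Put $\|\zeta\|^2=|\zeta_w|^2+d|\zeta_y|^2+d\zeta_s^2$. Since $\|B\xi\|\le C\sqrt d\,|\xi|$, we have $|\zeta|_P\le\|\zeta\|\le CK|\zeta|_P$. In this norm the affine field contracts with rate $\kappa/d$, and the Jacobian of $f_1$ has norm at most $CK^2s^2/d$. So $e^{As^2}\|\zeta\|^2$ is a contraction metric with rate $\kappa/d$ for a large absolute constant $A$.

Finally, the path $t\mapsto(\phi(ty_\sigma)/8,\,ty_\sigma,\,1)$, $0\le t\le1$, has velocity $By_\sigma$ and $P$-length at most $\sqrt d/K$. Its endpoints serve as $\theta_0$ and $u_\sigma$.
\end{proof}

By \eqref{eq:scale}, the lower bound of Theorem~\ref{thm:minimax} with $\chi$ in place of $\chi^{3/2}$ already holds for a single metric.

\subsection{The Hard Problem}\label{sec:main}
The flow above needs time of order $d$ to fit the data. By Theorem~\ref{thm:opt}, a radius of $\sqrt{d/K^3}$ is possible only if the flow finishes in time $d/K$. Multiplying $P^{-1}$ by $K$ would achieve this, but would inflate the gradient bound. Instead we add a fast variable $v$ that converges to the training mean $p$, and we enlarge $P^{-1}$ only along the one direction in which $v$ predicts that the flow should move. A single example hardly sees this direction.

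\subsubsection{The Loss}
Fix four smooth functions on $\R$, independently of $n$ and $K$:
\begin{itemize}
\item $\sat$ is odd and nondecreasing, with $\sat(r)=r$ for $|r|\le2$ and $\sat(r)=3$ for $r\ge5$. It acts on vectors coordinatewise.
\item $\beta$ is even and convex, with $\beta=0$ on $[-5,5]$ and $\beta(r)=|r|-6$ for $|r|\ge7$. Thus $|\beta'|\le1$ and $|r|-6\le\beta(r)\le r\beta'(r)\le|r|$.
\item $\gamma$ takes values in $[0,1]$, with $\gamma=0$ on $(-\infty,3]$ and $\gamma=1$ on $[4,\infty)$.
\item $U$ is even, with $U''\ge\kappa$, $U(\tau)=\kappa\tau^2/2$ for $|\tau|\le1/2$, and $U'(1)=100$.
\end{itemize}
The parameter is $\theta=(q,v,s)$, where $q=(x,y,\tau)$, $x,y,v\in\R^d$ and $\tau,s\in\R$. Put
\[
\psi=\tau^3\phi(y),\qquad w=x+\psi,\qquad g_v=\frac wd-v,\qquad N=\frac1d\sum_i\beta(x_i),
\]
\[
F_v(q)=\frac{|w|^2}{2d}-v\cdot w+\frac\kappa2|y|^2+U(\tau).
\]
We also use $g$ and $F$ with $p$ or $z$ in place of $v$. The loss and the region are
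\[
\ell(\theta,z)=F_z(q)+\frac{|v-z|^2+s^2}{2k},
\]
\[
\Omega=\{N\le12,\ |y|\le2,\ |\tau|\le1,\ \|v\|_1\le2,\ |s|\le1\},
\]
where $k\ge3/\kappa$ will be chosen last. The set $\Omega$ is compact and convex. On it,
\begin{equation}\label{eq:basic}
\|\psi\|_\infty\le|\tau|^3,\qquad\|g_v\|_1\le21,\qquad|\nabla F_v|\le C .
\end{equation}
The gradient and Hessian of each $\psi_i$ have norm at most $C|\tau|$. So for $\zeta=(\zeta_x,\zeta')$ with $\zeta'=(\zeta_y,\zeta_\tau)$,
\begin{equation}\label{eq:hess}
\zeta^T\nabla^2F_p\,\zeta\ge\frac1d|\zeta_x+\partial\psi\,\zeta'|^2+(\kappa-C_1|\tau|)|\zeta'|^2,\qquad|\partial\psi\,\zeta'|^2\le Cd|\zeta'|^2,
\end{equation}
with an absolute constant $C_1\ge63$. Put $\tau_0=\kappa/(2C_1)$. Fix a smooth $\omega(\tau)\in[0,1]$ that is $0$ for $|\tau|\le\tau_0/2$ and $1$ for $|\tau|\ge\tau_0$.

\subsubsection{The Preconditioner}
Let $r=x-dv$, and define
\[
\pi=\sat(r)+\gamma(N)\sat(x),\qquad a=(3\omega\pi,\ 0,\ \tau),\qquad b=\partial_qw\,a=3(\omega\pi+\psi).
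\]
Moving along $-a$ pulls $x$ towards $dv$ and switches off the non-convex term $\psi$. It will matter that $a$ does not depend on $y$. We first show that $-a$ is a descent direction for $F_v$. For every $p$ with $\|p\|_1\le2$,
\begin{equation}\label{eq:split}
a\cdot\nabla F_p=3\omega(\pi+\psi)\cdot g_p+3(1-\omega)\psi\cdot g_p+\tau U'(\tau).
\end{equation}
By \eqref{eq:basic}, the middle term has absolute value at most $63\tau_0\tau^2\le\kappa\tau^2/2$, while $\tau U'\ge\kappa\tau^2$. Since $|\psi_i|\le1$, the numbers $\sat(r_i)+\psi_i$ and $d(g_v)_i=r_i+\psi_i$ have the same sign. Also $x_i\sat(x_i)\ge3\beta(x_i)$, so $\sat(x)\cdot g_v\ge3N-3-6$. Hence
\begin{equation}\label{eq:descent}
(\pi+\psi)\cdot g_v\ge3\gamma(N)(N-3)\ge0,\qquad E:=a\cdot\nabla F_v\ge\kappa\tau^2/2 .
\end{equation}

Let $\alpha=K/d$ and let $\Pi_y$ be the projection onto the $y$ coordinates. Put
\[
W=\diag\Big(I,\ \alpha I,\ \frac1d\Big),\qquad
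H=W+\alpha\frac{aa^T}E+s^2\frac{K^3}d\Pi_y,\qquad P^{-1}=\diag(H,k^2I).
\]
The middle term of $H$ is the symmetric rank-one correction familiar from quasi-Newton methods \citep{NW06}. It extends smoothly across $\tau=0$, because for $|\tau|\le\tau_0/2$ the only nonzero entry of $aa^T/E$ is $(\kappa+3\tau\phi\cdot g_v)^{-1}$. The flow \eqref{eq:flow} is
\begin{equation}\label{eq:f}
\dot q=f:=-W\nabla F_p-\alpha\rho\,a-s^2\frac{K^3}d\Pi_y\nabla F_p,\qquad\dot v=-k(v-p),\qquad\dot s=-ks,
\end{equation}
where
\[
\rho=\frac{a\cdot\nabla F_p}E=1+\frac{b\cdot(v-p)}E .
\]
Write $\|\zeta\|^2=\zeta^TW^{-1}\zeta=|\zeta_x|^2+|\zeta_y|^2/\alpha+d\zeta_\tau^2$. Since $\omega\le C\tau^2$ and $\|\pi\|_\infty\le6$,
\begin{equation}\label{eq:sizes}
\|b\|_\infty\le C\tau^2,\qquad\|a\|^2\le Cd\tau^2,\qquad|\rho|\le C,\qquad E\le C .
\end{equation}
From $aa^T\preceq\|a\|^2W$ and $K^3/d=K^2\alpha$ we obtain
\begin{equation}\label{eq:compare}
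W\preceq H\preceq CK^2W .
\end{equation}
We have $W\preceq I$ and $K^3\le d$. Taking $p=z$ in \eqref{eq:sizes} therefore gives the gradient bound
\[
\nabla\ell^TP^{-1}\nabla\ell\le2|\nabla F_z|^2+\alpha\rho^2E+|v-z|^2+s^2\le C .
\]

\subsubsection{Invariance of the Region}
We check that every active constraint strictly decreases along \eqref{eq:f}. This is immediate for $v$ and $s$. At $|y|=2$ we have $\nabla_yF_p=\kappa y$, so $\dot y$ is a negative multiple of $y$.

For the other two constraints, note that $|(\pi+\psi)\cdot(g_p-g_v)|\le7\cdot3=21$. If $N=12$, then \eqref{eq:descent} gives $(\pi+\psi)\cdot g_p\ge27-21$. If $|\tau|=1$, then the first term of \eqref{eq:split} is at least $-63$, the second is $0$ and the third is $100$. In both cases $\rho\ge0$.

At $|\tau|=1$ we also have $\tau\,\partial_\tau F_p=3\psi\cdot g_p+100\ge37$, so $\tau\dot\tau<0$. At $N=12$ we have $\gamma(N)=1$, and $|\sat(x_i)|=3$ wherever $\beta'(x_i)\ne0$. Hence $\beta'(x_i)\pi_i\ge0$ for each $i$, and
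\[
d\,\dot N\le-\sum_i\beta'(x_i)(g_p)_i\le-(N-2)<0 .
\]

\subsubsection{Contraction Once the Fast Variables Have Settled}
Suppose that $v=p$ and $s=0$. Then $\rho=1$ for all $q$, so $f=-W\nabla F_p-\alpha a$. A displacement with $\dot\zeta=\partial_qf\,\zeta$ satisfies
\[
\frac12\ddt\|\zeta\|^2=-\zeta^T\nabla^2F_p\,\zeta-\alpha\,\zeta^TW^{-1}\partial_qa\,\zeta ,
\]
where $\partial_qa\,\zeta=(3\omega\,\partial_x\pi\,\zeta_x+3\omega'\pi\zeta_\tau,\ 0,\ \zeta_\tau)$.

If $|\tau|\le\tau_0/2$, the second term is $-\alpha d\zeta_\tau^2\le0$. By \eqref{eq:hess}, the first is at most $-c(|\zeta_x|^2/d+|\zeta'|^2)\le-c\|\zeta\|^2/d$.

For arbitrary $\tau$, the first term is at most $C_1|\zeta'|^2\le C_1\alpha\|\zeta\|^2$. The matrix $\partial_x\pi$ has norm at most $C$, because $|\sat(x)|\le3\sqrt d$ and $|\nabla N|\le1/\sqrt d$. Together with $|\pi|\le6\sqrt d$, this bounds the second term by $C\alpha\|\zeta\|^2$.

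The two cases give absolute constants $A,c_1>0$ such that, for all $q$,
\[
\ddt\|\zeta\|^2\le\Big(-\frac{c_1}d+A\alpha\tau^2\Big)\|\zeta\|^2 .
\]
On the other hand $\tau\,\partial_\tau F_p\ge-63\tau^2$ and $K\ge200$, so
\[
\ddt\tau^2=-2\alpha\tau^2-\frac2d\,\tau\,\partial_\tau F_p\le-\alpha\tau^2 .
\]
Therefore
\begin{equation}\label{eq:slow}
V_0:=e^{A\tau^2}\|\zeta\|^2\qquad\text{satisfies}\qquad\dot V_0\le-\frac{c_1}dV_0 .
\end{equation}

\subsubsection{Contraction of the Full System}
Fix $p$ and write $\eta=(v-p,s)$, so that $\dot\eta=-k\eta$ and $|\eta|^2\le10$. Regard $f$ as a function of $(q,\eta)$. It does not involve $k$. Contraction for large $k$ is a familiar feature of singularly perturbed systems \citep{DS13}, but we also need the distortion to stay of order $K$. We use a change of displacement coordinates based on
\[
\Gamma(q,\eta)=\int_0^1(\partial_\eta f)(q,t\eta)\,{\rm d}t .
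\]

\begin{lemma}\label{lem:gamma}
On $\Omega$ we have $\|\Gamma\nu\|\le CK|\nu|$ for all $\nu=(\nu_v,\nu_s)$.
\end{lemma}

\begin{proof}
The $s$ component contributes at most $C(K^3/d)\alpha^{-1/2}|\nu_s|=CK\sqrt{K^3/d}\,|\nu_s|\le CK|\nu_s|$.

The variable $v$ enters $f$ only through $-\alpha\rho a$. We have $\|\partial_va\,\nu_v\|\le Cd|\nu_v|$, so differentiating $a$ contributes at most $CK|\nu_v|$. To differentiate $\rho$, use $E=b\cdot g_v+\tau U'$ to compute
\begin{align*}
\partial_{v_i}E&=-b_i-3\omega\sat'(r_i)(r_i+\psi_i),\\
\partial_{v_i}\big(b\cdot(v-p)\big)&=b_i-3\omega d\sat'(r_i)(v_i-p_i).
\end{align*}
Since $\sat'$ is supported in $[-5,5]$, we have $|\partial_{v_i}E|\le C\tau^2$. With \eqref{eq:descent} and \eqref{eq:sizes}, this gives
\[
|\partial_{v_i}\rho|\le C\big(1+d\sat'(r_i)|v_i-p_i|\big).
\]
At the point $t\eta$ the residual is $r_i(t)=x_i-dp_i-td(v_i-p_i)$, and this bound is at most $C(1+|\ddt\sat(r_i(t))|)$. Because $\sat$ is monotone and bounded, the integral over $t\in[0,1]$ is at most $C$. So differentiating $\rho$ contributes at most $C\alpha\sqrt d\,\|\nu_v\|_1\le CK|\nu_v|$.
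\end{proof}

For a displacement $\delta\theta=(\delta q,\delta\eta)$, put $\nu=\delta\eta/k$ and $\zeta=\delta q+\Gamma\nu$. Our metric is a constant multiple of the quadratic form
\[
V=(1+|\eta|^2)V_0+K^2|\nu|^2,\qquad V_0=e^{A\tau^2}\|\zeta\|^2 .
\]
Since $|\delta\theta|_P^2=\delta q^TH^{-1}\delta q+|\nu|^2$, inequality \eqref{eq:compare} and Lemma~\ref{lem:gamma} give
\[
c\,|\delta\theta|_P^2\le V\le CK^2|\delta\theta|_P^2 .
\]
So the distortion is at most $CK$, whatever the value of $k$.

The variational equations are $\dot\nu=-k\nu$ and $\delta\dot q=\partial_qf\,\delta q+k\,\partial_\eta f\,\nu$. Integrating $\ddt[t(\partial_\eta f)(q,t\eta)]$ over $[0,1]$ shows that $\Gamma+(\eta\cdot\partial_\eta)\Gamma=\partial_\eta f$. Hence all terms containing $k$ cancel in $\dot\zeta$:
\[
\dot\zeta=\partial_qf\,\zeta+\big((f\cdot\partial_q)\Gamma-\partial_qf\,\Gamma\big)\nu .
\]
The functions $f$ and $\partial_qf$ differ from their values at $\eta=0$ by $O(|\eta|)$. By \eqref{eq:slow}, compactness and Young's inequality, there are numbers $B,B'$, depending on $n$ and $K$ but not on $k$ or $p$, such that
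\[
\dot V_0\le\Big(-\frac{c_1}d+B|\eta|\Big)V_0+B\sqrt{V_0}\,|\nu|
\le\Big(-\frac{c_1}{2d}+B'|\eta|^2\Big)V_0+B'|\nu|^2 .
\]
It follows that
\[
\dot V\le-\frac{c_1}{2d}(1+|\eta|^2)V_0+(11B'-2k)|\eta|^2V_0+(11B'-2kK^2)|\nu|^2 .
\]
For large $k$ this is at most $-c_1V/(2d)$. The problem therefore belongs to $\cC(C,CK,c/n)$.

\subsubsection{Hardness}
Let $\theta_0$ have $x=y=v=0$, $\tau=1/2$ and $s=1$. Let $u_\sigma$ be the same point with $y=y_\sigma$. Then $w(u_\sigma)=\sigma/8$. The remaining terms of the loss are nonnegative everywhere, and at $u_\sigma$ they sum to at most $\kappa/2+\kappa/8+1/k\le\kappa$. On the segment from $\theta_0$ to $u_\sigma$, the matrix $H$ has a decoupled $y$ block equal to $(\alpha+K^3/d)I$. The segment thus has length at most $\sqrt{d/K^3}$. Lemma~\ref{lem:stat} now proves Theorem~\ref{thm:hard}, apart from the claim that one can take $P=I$.

\section{Plain Gradient Flow on a Contraction Region}\label{sec:plain}
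A preconditioner can be replaced by a narrow curved valley in the loss surface. We use Nash's theorem \citep{Nash56}: every compact smooth Riemannian manifold has a smooth isometric embedding in some Euclidean space.

\begin{proof}[End of the proof of Theorem~\ref{thm:hard}]
Write $L,\chi,\lambda$ for the constants of the problem just constructed. Extend $P$ from a convex neighborhood of $\Omega$ to a metric on a large torus, and let $\iota$ be an isometric embedding. Over that neighborhood the normal bundle has a smooth orthonormal frame $Q(\theta)$. So $(\theta,\xi)\mapsto\iota(\theta)+Q(\theta)\xi$ gives coordinates near $\iota(\Omega)$, in which the Euclidean metric equals $\diag(P,I)$ at $\xi=0$. Use the loss $\ell(\theta,z)+\frac\Lambda2|\xi|^2$ on the region $\{\theta\in\Omega,\ |\xi|\le\varepsilon\}$.

The function $|\xi|$ is the distance to the embedded manifold, so the Euclidean gradient of $|\xi|^2/2$ has coordinates $(0,\xi)$. Plain gradient flow is therefore the sum of $(-P^{-1}\nabla R_\mu,\,-\Lambda\xi)$ and a smooth field that vanishes at $\xi=0$ and does not depend on $\Lambda$. At $\xi=0$ its variational equations are
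\[
\delta\dot\theta=J\,\delta\theta+O(|\delta\xi|),\qquad\delta\dot\xi=-\Lambda\,\delta\xi+O(|\delta\xi|).
\]
For large $\Lambda$, the metric $\diag(M_\mu,I)$ satisfies the contraction inequality there with rate $3\lambda/4$, and $|\xi|$ strictly decreases whenever it is small and nonzero.

The vector field and the metric depend on $\mu$ only through $p$, and do so smoothly. By compactness we can choose $\varepsilon$ so small that, for all $p$ and throughout the region, the rate is at least $\lambda/2$, the gradient norm is at most $2L$, and the Euclidean metric is within a factor $2$ of $\diag(P,I)$. The active constraints of $\Omega$ decreased at a rate bounded away from zero, so the region is also invariant for small $\varepsilon$. The new problem lies in $\cC(2L,2\chi,\lambda/2)$ and has $P=I$. The added term of the loss is nonnegative and vanishes at $\iota(u_\sigma)$, and $\iota$ preserves lengths. So Lemma~\ref{lem:stat} applies with the same radius.
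\end{proof}

\section{Concluding Remarks and Comments}

\subsection{Comparison to Related Work}
At $\chi=1$, Theorem~\ref{thm:minimax} recovers the convex rates of \citep{NY83,ABRW12}. For larger $\chi$ it separates the two bounds of \citep{KWS22}, which look alike in \eqref{eq:source}. A contracting gradient flow can be run to equilibrium, where the symmetry of the Hessian removes the distortion. A semi-contracting flow is stopped at a finite time, and its sample complexity pays $\chi^2$ for optimization and $\chi$ for generalization. Our example shows that these three factors together measure the statistical difficulty of the class, so no other algorithm or analysis can avoid them.

\subsection{Future Directions}
Our upper bounds cover two narrower classes for which we have not determined the exponent. The first requires a single metric for all training sets. There, Theorems~\ref{thm:minimax} and~\ref{thm:single} place the exponent of $\chi$ in the excess risk between $1$ and $3/2$. The second is plain gradient flow that is semi-contracting on a convex region, such as all of $\R^m$. The region of Section~\ref{sec:plain} is a thin curved tube, with lengths measured inside it, so our lower bounds do not apply to that case. Finally, our examples have dimension growing with $n$, and it would be useful to know the price of distortion in a fixed dimension.

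\end{document}
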